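# The Split Rank of Knapsack Polytopes with Few Distinct Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a 0/1 knapsack problem with $n$ items and at most $k$ distinct weights. We determine how many rounds of split cuts are needed, in the worst case, to pass from its linear relaxation to its convex hull. For $k=2$, the case whose facets Weismantel derived from a Hilbert basis, the answer is
$$\log_\varphi\log n+O(1),\qquad \varphi=\tfrac{1+\sqrt5}{2}.$$
For every fixed $k\ge3$ it is $\Theta(\log n)$, with a constant in the upper bound that depends on $k$. The upper bounds do not depend on the size of the weights or of the capacity. They extend to bounded integer variables if $n$ is replaced by the sum of the bounds.

**Keywords:** continued fraction, cutting plane, knapsack polytope, mixed integer rounding, split rank

## 1 Introduction and Notation

Suppose that a set $N$ of $n$ items is divided into classes $N_1,\dots,N_k$. All items of $N_i$ have the same positive integer weight $a_i$, which is at most the integer capacity $F$. Item $j$ has a positive integer bound $u_j$, and $U:=\sum_j u_j$. We put
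$$Q:=\Big\{x\in\mathbb R^N \;\Big|\; 0\le x\le u,\ \sum_{i=1}^k a_i\,x(N_i)\le F\Big\},\qquad P:=\operatorname{conv}(Q\cap\mathbb Z^N),$$
where $x(J):=\sum_{j\in J}x_j$. In the 0/1 case $U=n$.

Weismantel [17] described $P$ for 0/1 variables and two weights. His inequalities are built from a planar Hilbert basis, and he asked how far this principle extends, in particular to general bounds and to a third weight. Köppe, Louveaux and Weismantel [14] later gave a description for three weights in an extended space. Rows with few weights are common: about 41% of the knapsack rows that Hojny and Roy [13] collected from MIPLIB 2017 have at most four.

The purpose of such descriptions is to supply cutting planes. One would therefore like to know how far they lie beyond general purpose cuts. The standard general class is that of split cuts [6], or equivalently mixed integer rounding cuts [15]. In the experiments of Fukasawa and Goycoolea [12], rounding cuts delivered almost all of the strength of exact knapsack cuts. The *split rank* of $Q$ is the number of rounds needed to reach $P$ when every round adds all split cuts. Let $\rho_k(n)$ be the largest split rank of $Q$ over all 0/1 instances with $n$ items and at most $k$ distinct weights. One weight needs at most one round. We settle the order of growth for every other fixed $k$.

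**Theorem 1.1.** Let $n\ge2$.

(a) $\rho_2(n)=\log_\varphi\log n+O(1)$.

(b) For every fixed $k\ge 3$, $\ \tfrac13\log_5 n-O(1)\le\rho_k(n)\le C_k\log n$, where $C_k$ depends only on $k$.

Both upper bounds hold for arbitrary integer bounds $u$, with $U$ in place of $n$.

Thus no fixed number of rounds produces all of Weismantel's inequalities, although each has at most three distinct coefficients. A third weight increases the number of rounds exponentially, and any fixed number of further weights changes only the constant factor.

We recall what is known about split rank. It is at most $n$ for polytopes in $[0,1]^n$, and this is attained [7]. In the plane it is at most two [2]. Cook, Kannan and Schrijver [6] found a mixed integer pyramid of infinite rank, and pure integer versions of it have logarithmic rank [5]. Dey and Louveaux [9] and Basu, Cornuéjols and Margot [1] characterized the intersection cuts of finite rank. Bhardwaj and Narayanan [3] study the size of descriptions of the split closure in fixed integer dimension. We know of no earlier determination of the split rank for knapsacks with a fixed number $k\ge2$ of weights.

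The paper proceeds as follows. Section 2 treats a system of three inequalities whose rank is governed by a continued fraction. This is where the golden ratio arises. Section 3 reduces the facets for two weights to that system, and conversely embeds the system in a 0/1 knapsack. Section 4 deals with three or more weights, and Section 5 lists open questions. Two technical lemmas are proved in the Appendix.

We use the following notation. Logarithms without a base are binary. We write $s(x):=(x(N_1),\dots,x(N_k))$,
$$S:=\prod_{i=1}^k[0,u(N_i)],\qquad R:=\{s\in S\mid a^Ts\le F\},\qquad R_I:=\operatorname{conv}(R\cap\mathbb Z^k).$$
The polytopes $P$ and $R_I$ contain the origin and the unit vectors, so they are full-dimensional. A *root* of a valid inequality is an integer point of $P$ that satisfies it with equality.

An affine function is *integral* if its coefficients and constant term are integers. For a compact convex set $K$, let $K^0:=K$ and
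$$K^{t+1}:=\bigcap_{\pi\text{ integral}}\operatorname{conv}\{x\in K^t\mid \pi(x)\le0\text{ or }\pi(x)\ge1\}.$$
An inequality *holds after $t$ rounds* if it is valid for $K^t$. The split rank of $Q$ is the least $t$ with $Q^t=P$. Three facts follow directly from the definition.

(O1) An inequality valid for $K^t\cap\{\pi\le0\}$ and for $K^t\cap\{\pi\ge1\}$ is valid for $K^{t+1}$. We call this *splitting on $\pi$*.

(O2) If an integral affine map sends $K$ into $K'$, it sends $K^t$ into $K'^t$.

(O3) If an affine function $g$ is nonnegative on $K$, then $K^t\cap\{g=0\}=(K\cap\{g=0\})^t$.

By (O3), adding items cannot lower the rank, so $\rho_k(n)$ is nondecreasing in $n$.

**Example 1.2.** The first example of [17] is $2x(N_1)+3x(N_2)\le8$ with $|N_1|=5$ and $|N_2|=4$. For $j\in N_2$, the inequality $x(N)+x_j\le4$ defines a facet. It holds on $Q$ when $x(N)\le3$. When $x(N)\ge4$, the knapsack row forces $x(N)=4$ and $x(N_2)=0$. So this facet is obtained in one round.

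## 2 Convergents as Disjunctions

In this section $A$ and $B$ are integral affine functions and $z$ is an arbitrary affine function. We study the system
$$z\ge A,\qquad z\ge B,\qquad \alpha A+\beta B\ge1,\tag{2.1}$$
where $\alpha,\beta$ are coprime positive integers. At an integer point, $A\ge1$ or $B\ge1$, and hence $z\ge1$. We derive this inequality by splitting on convergents of $\alpha/\beta$. These belong to the Hilbert bases of the two cones into which the ray through $(\alpha,\beta)$ divides the quadrant.

**Proposition 2.1.** Suppose that (2.1) holds on $K$ and that $\min\{\alpha,\beta\}\le H$, where $H\ge2$. Then $z\ge1$ holds after $\log_\varphi\log H+O(1)$ rounds.

**Proof.** By (2.1), $z\ge0$ on $K$. Assume $\alpha\ge\beta$. Let $\alpha/\beta=[b_0;b_1,\dots,b_h]$, with convergents $p_i/q_i$, and put $D:=b_0A+B$. If $h=0$, then $z+b_0A\ge D\ge1$, and splitting on $A$ finishes the proof. So let $h\ge1$. The numbers $r_i:=p_i-b_0q_i$ are nondecreasing, with $r_1=1$ and $r_i\le q_i$. Consider the inequalities
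$$W(i,C):\qquad p_iA+q_iB+Cz\ge1\qquad(C\ge 0).$$
Initially $W(h,0)$ holds.

*Step 1: one jump.* Let $j<i$ and $m:=\min\{p_i/p_j,\,q_i/q_j\}\ge1$. Then $(p_i,q_i)-m(p_j,q_j)$ equals $(c,0)$ or $(0,c)$. Here $c=|p_iq_j-p_jq_i|/q_j$ for even $j$, and $c=|p_iq_j-p_jq_i|/p_j$ for odd $j$. Put $G:=p_jA+q_jB$. As $A,B\le z$, the inequality $W(i,C)$ implies
$$mG+(C+c)z\ge1.$$
Thus $W(j,C+c)$ holds where $G\le0$, since there $G\ge mG$. It also holds where $G\ge1$, since $z\ge0$. So one round leads from $W(i,C)$ to $W(j,C+c)$.

We call $c$ the cost of the jump. From $|p_i/q_i-p_j/q_j|\le1/(q_jq_{j+1})$ and $p_j\ge q_j$ we obtain
$$c\le \frac{q_i}{q_jq_{j+1}}.\tag{2.2}$$
If $i=j+1$ and $j\ge1$, then $c\le1/2$, because $p_1\ge2$ and $q_2\ge2$.

*Step 2: the descent.* Let $e\ge1$ be the largest index with $r_e\le2^9$. We derive $W(e,3/4)$. For $e=h$ it already holds, so let $e<h$. For $j>e$ we have $y_j:=\log q_j\ge9$. Call a jump from $i$ to $j>e$ *cheap* if the right side of (2.2) is at most $y_j^{-2}$. The jump from $j+1$ to $j$ is cheap.

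Starting at $h$, always jump to the smallest index that can be reached cheaply. After some number $T$ of jumps we arrive at $e+1$. Since $y_{j+2}\ge y_j+1$, the total cost is at most $2\sum_{l\ge9}l^{-2}\le1/4$. One more jump gives $W(e,3/4)$.

To bound $T$, let $\xi_0\le\dots\le\xi_T=\log\beta$ be the values $y_j$ at the visited indices in $\{e+1,\dots,h\}$. Suppose we jump from $i$ to $j>e+1$. The jump to $j-1$ was not cheap, so $y_i>y_j+y_{j-1}-2\log y_{j-1}$. The function $y-2\log y$ increases for $y\ge9$. Hence
$$\xi_{l+2}\ge\xi_{l+1}+(1-\epsilon_l)\xi_l,\qquad\text{where }\epsilon_l:=\frac{2\log\xi_l}{\xi_l}\le\frac34 .$$
In particular $\xi_{l+2}\ge\frac54\xi_l$, so $\sum_l\epsilon_l$ is bounded by an absolute constant. Induction gives $\xi_l\ge\varphi^l\prod_{i\le l-2}(1-\epsilon_i)$, and the product is bounded away from zero. Therefore $T\le\log_\varphi\log H+O(1)$.

*Step 3: the last rounds.* We now have
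$$r_hA+\beta D\ge1\qquad\text{and}\qquad r_eA+q_eD+\tfrac34z\ge1 .$$
Suppose that $z\ge\zeta$ has been derived, and let $\zeta':=\min\{1,\zeta+2^{-11}\}$. Where $D\ge1$, we have $z+b_0A\ge D\ge1$. Where $D\le0$, the first inequality gives $A>0$, and the second gives $z\ge1$ or $A\ge2^{-11}$. Splitting on $D$ therefore yields $z+b_0A\ge\zeta'$. Splitting on $A$ then yields $z\ge\zeta'$. From $\zeta=0$ we reach $z\ge1$ in $2^{12}$ rounds. ■

**Corollary 2.2.** Let $\sigma$ be affine, let $\kappa_1,\kappa_2\ge0$, and let $\alpha,\beta,H$ be as above. Suppose that
$$\sigma\ge\kappa_1(A-1),\qquad\sigma\ge\kappa_2(B-1),\qquad\alpha A+\beta B\ge1$$
hold on $K$. Then $\sigma\ge0$ holds after $\log_\varphi\log H+O(1)$ rounds.

**Proof.** We may assume $\kappa_1\ge\kappa_2>0$. The inequality $\sigma\ge\kappa_2(A-1)$ holds where $A\ge1$. It also holds where $A\le0$, since there $B>0$ and so $\sigma\ge-\kappa_2$. After one round, (2.1) holds with $z:=1+\sigma/\kappa_2$. ■

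The descent is slowest when $q_{j+1}$ is a little larger than $q_jq_{j-1}$. For such fractions no other choice of splits does better.

**Proposition 2.3.** For every $h\ge2$ there are coprime integers $0<\alpha<\beta$ with $\log\beta=O(\varphi^h)$ and the following property. Let $L\ge\beta$ be an integer, and use $(A,B,Lz)$ as the integer coordinates of $\mathbb R^3$. Then there is a polytope $K$ on which
$$\alpha A+\beta B\ge1,\qquad \tfrac14+\max\{|A|,|B|\}\le z\le3h\beta,\tag{2.3}$$
and such that $K^{h-1}$ contains a point with $z=1/2$.

**Proof.** Put $\varepsilon_j:=2^{-j-4}$. Define $\theta=\alpha/\beta=[0;b_1,\dots,b_h]$, with convergents $p_j/q_j$, by
$$b_1:=2^7,\qquad b_{j+1}:=8q_{j-1}/\varepsilon_j .$$
Then $\log q_{j+1}\le\log q_j+\log q_{j-1}+j+8$. So the numbers $y_j:=\log q_j+j+10$ satisfy $y_{j+1}\le y_j+y_{j-1}$, and $\log\beta=O(\varphi^h)$.

We write points as $(v,w,z)$, where $v:=A$ and $w:=\theta A+B$. The cone
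$$\mathcal C:=\{(v,w,z)\mid w\ge0,\ z\ge|v|+w\}$$
is generated by $(\beta,0,\beta)$, $(-\beta,0,\beta)$ and $(0,1,1)$, which are lattice vectors. Let $\Delta$ be the convex hull of these three vectors and the origin. It contains every point of $\mathcal C$ with $z\le1$. For $1\le j\le h$ put
$$\omega_j:=4/q_j,\qquad x_j:=(0,\ \omega_j,\ \tfrac14+8\varepsilon_j),\qquad K_j:=x_j+2j\Delta .$$
We have $\omega_j\le\varepsilon_j$ and $\omega_{j+1}\le\omega_j/2$. The polytope $K:=K_h$ satisfies $\beta w\ge4$ and $\frac14+|v|+w\le z\le 3h\beta$, which gives (2.3). The point $x_1$ has $z=1/2$. It remains to prove $K_j\subseteq K_{j+1}^1$ for $j<h$.

Let $I:=(x_{j+1}+\mathcal C)\cap(x_j-\mathcal C)$. Over each point of the rectangle
$$|v|\le\varepsilon_j,\qquad\omega_{j+1}\le w\le\omega_j,$$
the set $I$ contains a $z$-interval of length $4\varepsilon_j-2|v|-(\omega_j-\omega_{j+1})\ge\varepsilon_j\ge1/L$.

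We claim that every form $g=g_1A+g_2B+g_3Lz$ with integers $g_1,g_2,g_3$ takes an integer value on $I$. If $g_3\ne0$, then $g$ varies by at least one on such an interval. So let $g_3=0$, that is, $g=(g_1-g_2\theta)v+g_2w$.

- If $g_2=0$, then $g$ vanishes at $v=0$.
- If $|g_2|\ge q_j/2$, then $g$ varies by at least one as $w$ runs through $[\omega_{j+1},\omega_j]$.
- Let $0<|g_2|<q_j/2$. We have
$$\frac1{2q_{j-1}q_j}\le\Big|\theta-\frac{p_{j-1}}{q_{j-1}}\Big|\le\frac1{q_{j-1}q_j}.$$
The fraction $g_1/g_2$ either equals $p_{j-1}/q_{j-1}$ or differs from it by at least $2/(q_{j-1}q_j)$. In both cases $|\theta-g_1/g_2|\ge1/(2q_{j-1}q_j)$. So on the line $w=\omega_{j+1}$, the form $g$ vanishes at a point with $|v|\le8q_{j-1}q_j/q_{j+1}\le\varepsilon_j$.

This proves the claim. Choose $x'\in I$ with $g(x')\in\mathbb Z$. Both $x_j-x'$ and $x'-x_{j+1}$ lie in $\Delta$, so
$$K_j\subseteq x'+(2j+1)\Delta\subseteq K_{j+1}.$$
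The form $g$ takes integer values at all vertices of the middle simplex. Hence no split in the direction $g$ cuts a point of $K_j$ from $K_{j+1}$. ■

## 3 The Split Rank for Two Weights

Let $c^Tx\le\delta$ define a facet of $P$, and suppose that it is not implied by $0\le x\le u$. A *block* is a maximal set of items in one class that have the same coefficient $c_j$. For $s\in S$ let
$$f(s):=\max\{c^Tx\mid 0\le x\le u,\ s(x)=s\}.$$
The maximum is attained by filling the blocks of each class in order of decreasing coefficient. So $f$ is concave, all maximizers have the same vector $\psi(s)$ of block sums, and an integer maximizer exists if $s$ is integer. In particular $f\le\delta$ on $R\cap\mathbb Z^k$. Let $\mathcal T$ be the set of points of $R\cap\mathbb Z^k$ with $f=\delta$.

We need a bound on the number of blocks, which we state for every $k$. For two weights and 0/1 variables it can be read off from [17]. The proof is the parity argument associated with Doignon's theorem [10]. Dash, Günlük and Wolsey [8] have a bound of the same type for the continuous knapsack set.

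**Lemma 3.1.** The number $p$ of blocks is less than $2^k$, and $\psi(\mathcal T)$ contains $p$ affinely independent points.

**Proof.** The block sums of a root lie in $\psi(\mathcal T)$. The roots span the hyperplane $c^Tx=\delta$, so $\psi(\mathcal T)$ spans a hyperplane of $\mathbb R^p$. Choose $p$ points of $\mathcal T$ whose images form a $(p-1)$-simplex of least volume.

Suppose two of them, $s$ and $s'$, agree modulo 2. Their midpoint $s''$ is in $R\cap\mathbb Z^k$. The block vector $(\psi(s)+\psi(s'))/2$ lies over $s''$ and has value $\delta$. So $s''\in\mathcal T$, and this vector is $\psi(s'')$. Replacing $s'$ by $s''$ halves the volume, a contradiction. The chosen points thus lie in $p$ different parity classes.

Finally, take $y\in S\cap\mathbb Z^k$ with $f(y)>\delta$ and with $a^Ty$ minimal. Then $a^Ty>F$. If $y$ agreed modulo 2 with some $s\in\mathcal T$, then $(y+s)/2$ would contradict the choice of $y$. So $\mathcal T$ misses a parity class. ■

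The next lemma concerns unimodular affine coordinates $(\pi,\eta)$ in the plane.

**Lemma 3.2.** Let $Z$ be a convex set without lattice points on the line $\pi=1$. Suppose that for each $y\in Z$ and each $e\in\{(0,0),(0,1)\}$, the segment from $e$ to $y$ lies in $Z$, except possibly for $e$. After adding an integer multiple of $\pi$ to $\eta$, all points of $Z$ with $\pi\ge1$ satisfy $0<\eta<1$.

**Proof.** The set $Z\cap\{\pi=1\}$ is an interval without lattice points, so we can arrange $0<\eta<1$ on it. Suppose $y\in Z$ has $\pi\ge1$ and $\eta\le0$. The segment from $(0,0)$ to $y$ then meets $\pi=1$ in a point of $Z$ with $\eta\le0$, a contradiction. For $\eta\ge1$ use $(0,1)$. ■

**Theorem 3.3.** For two weights and arbitrary integer bounds, the split rank of $Q$ is at most $\log_\varphi\log U+O(1)$.

**Proof.** We first recall why $R^2=R_I$ (compare [2]). Given an edge of $R_I$, choose coordinates in which it contains $(0,0)$ and $(0,1)$ and is defined by $\pi\le0$. Apply Lemma 3.2 to $Z=R$. Splitting on $\eta$ gives $\pi<1$, and splitting on $\pi$ then gives $\pi\le0$. By (O2), $s(x)\in R_I$ for all $x\in Q^2$.

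Now take a facet as above and put $\sigma:=\delta-c^Tx$. If there are two blocks, then $\sigma$ is a function of $s(x)$ and is nonnegative on $Q^2$. By Lemma 3.1 the only other case is $p=3$. Then $\delta-f=\max\{\ell_1,\ell_2\}$ with affine functions $\ell_1,\ell_2$ of $s$. Hence $\sigma\ge\ell_1$ and $\sigma\ge\ell_2$ on $Q$.

Since $|\mathcal T|\ge3$, we may assume that $\ell_1$ vanishes at two points of $\mathcal T$. If $\ell_1$ is identically zero, we are done. Otherwise choose unimodular coordinates $(\pi,\eta)$ such that $(0,0)$ and $(0,1)$ lie on the segment between these two points, and
$$\ell_1=-\kappa_1\pi\quad\text{with }\kappa_1>0 .$$
The line $\pi=0$ passes through two lattice points of $S$. So the linear coefficients of $\pi$ are at most $U$ in absolute value, and $\pi$ varies by at most $U^2$ on $S$.

Let $Z:=\{s\in R_I\mid\ell_2(s)<0\}$. A lattice point of $Z$ has $\ell_1\ge0$, that is, $\pi\le0$. Also $\ell_2\le0$ at $(0,0)$ and $(0,1)$. So Lemma 3.2 applies, and we adjust $\eta$ accordingly. If $Z$ has no point with $\pi\ge1$, splitting on $\pi$ gives $\sigma\ge0$. Otherwise $Z$ contains a point $(1,\eta_0)$ with $0<\eta_0<1$. Replacing $\eta$ by $1-\eta$ if necessary, we assume that $\ell_2$ is nonincreasing in $\eta$. We record two consequences.

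(i) *$R_I$ has no point with $\pi\ge1$ and $\eta\ge1$.* Joining such a point to $(0,1)$ would give a point $(1,\eta_1)\in R_I$ with $\eta_1\ge1$. It would lie in $Z$, because $\ell_2(1,\eta_1)\le\ell_2(1,\eta_0)<0$. This contradicts Lemma 3.2.

(ii) *There are $\nu,\kappa_2\ge0$ with $\ell_2\ge\nu(\pi-1)-\kappa_2\eta$ on $R_I$.* By Lemma 3.2, $\ell_2\ge0$ on $R_I\cap\{\pi\ge1,\eta\le0\}$. The claim follows by linear programming duality. As $R_I$ is bounded, it also follows when that set is empty.

Put $A:=1-\pi$, $B:=1-\eta$ and $\sigma':=\sigma+\nu A$. On $Q^2$ we have
$$\sigma'\ge(\kappa_1+\nu)(A-1),\qquad\sigma'\ge\kappa_2(B-1).$$
In the coordinates $(A,B)$, the integral polyhedron $R_I+\mathbb R^2_+$ misses the origin, by (i). One of its edges therefore gives an inequality $\alpha A+\beta B\ge1$ on $R_I$, with coprime integers $\alpha,\beta\ge0$.

If $\alpha\beta=0$, then $\sigma'\ge0$ follows at once. Otherwise the edge lies in $R_I$ and contains two lattice points whose values of $A$ differ by $\beta$. Hence $\beta\le U^2$, and Corollary 2.2 gives $\sigma'\ge0$ after $\log_\varphi\log U+O(1)$ rounds.

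We now have $\sigma\ge\nu(\pi-1)$ and $\sigma\ge-\kappa_1\pi$. A last split on $\pi$ gives $\sigma\ge0$. ■

A lower bound must account for all splits in $n$ variables, including those that distinguish between items of one block. The next lemma does this. Its proof is in the Appendix.

**Lemma 3.4.** Let $J_1,\dots,J_p$ partition a set of $n$ indices, and put $b(x):=(x(J_1),\dots,x(J_p))$. Let $m>0$, and let $K$ be a polytope contained in $\prod_i[m,|J_i|-m]$. Put $X:=\{x\in[0,1]^n\mid b(x)\in K\}$. If $12tn\le m^2$, then $K^t\subseteq b(X^t)$.

**Theorem 3.5.** $\rho_2(n)\ge\log_\varphi\log n-O(1)$.

**Proof.** Take $h,\alpha,\beta$ from Proposition 2.3, and put
$$L:=2^{15}h^2\beta,\qquad\Lambda:=7h\beta L,\qquad\mu:=(\alpha+\beta)L-\alpha,\qquad\lambda:=(\alpha+\beta)L+\beta .$$
Take three sets $J_1,J_2,J_3$ of $2\Lambda$ items each. Items of $J_1\cup J_2$ have weight $\mu$, items of $J_3$ have weight $\lambda$, and $F:=2\Lambda\mu+\Lambda\lambda-1$. Define
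$$y_1:=x(J_1)+x(J_2)-2\Lambda,\qquad y_2:=x(J_3)-\Lambda,$$
$$A:=y_1-L(y_1+y_2),\qquad B:=A-(y_1+y_2),\qquad z:=B+x(J_2)/L .$$
Then $\alpha A+\beta B=-\mu y_1-\lambda y_2$, so the knapsack row reads $\alpha A+\beta B\ge1$. Solving for the block sums gives
$$2\Lambda-x(J_1)=L(z-A)-A,\quad x(J_2)=L(z-B),\quad x(J_3)-\Lambda=(L-1)B-LA.\tag{3.1}$$
Thus $(A,B,Lz)$ are unimodular coordinates for the block sums.

A feasible 0/1 point has $A\ge1$ or $B\ge1$. The first two quantities in (3.1) are nonnegative, so $z\ge1$ is valid for $P$.

On the polytope $K$ of Proposition 2.3, the first two quantities in (3.1) lie in $[L/8,\Lambda]$, and the third has absolute value at most $6h\beta L$. Moreover, with $n_h:=6\Lambda$,
$$12hn_h=504h^2\beta L\le(L/8)^2 .$$
So Lemma 3.4 applies with $m=L/8$ and $t=h-1$. By (2.3), $X\subseteq Q$. Hence $Q^{h-1}$ contains a point with $z=1/2$, and $\rho_2(n_h)\ge h$. Since $\log n_h=O(\varphi^h)$ and $\rho_2$ is nondecreasing, the theorem follows. ■

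## 4 Three or More Weights

For the upper bound we first replace the knapsack row by one with small coefficients. The next lemma adapts the method of Frank and Tardos [11] to split cuts and is proved in the Appendix.

**Lemma 4.1.** Let $U\ge2$, and let $w$ be an affine function on $\mathbb R^k$. There is an integral affine function $\tilde w$, with coefficients at most $U^{O_k(1)}$ in absolute value, that has the same sign as $w$ at every point of $S\cap\mathbb Z^k$. Moreover, if $w\ge0$ on a compact convex set $K\subseteq S$, then $\tilde w\ge0$ holds after $2(k+1)$ rounds.

The second tool combines the Dikin ellipsoid of interior point methods with a transference argument of Khinchin's type.

**Lemma 4.2.** Let $K\subseteq\mathbb R^d$ be a polytope defined by $g_1,\dots,g_m\ge1$, with $g_i$ integral. Let $g_0$ be integral with $g_0\le0$ on $K\cap\mathbb Z^d$. Suppose that $g_0,\dots,g_m\le H$ on $K$, where $H\ge2$. Then $g_0\le0$ holds after $O_{d,m}(\log H)$ rounds.

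**Proof.** For any Euclidean norm, $\mathbb Z^d$ has a basis $e_1,\dots,e_d$ whose dual forms $\pi_i$ satisfy $\|e_i\|\,\|\pi_i\|_*\le\gamma_d$, with $\gamma_d$ depending only on $d$. A reduced basis has this property [16, Chapter 6]. Suppose $x$ has distance at least one from $\mathbb Z^d$. Rounding its coordinates shows $\sum_i\operatorname{dist}(\pi_i(x),\mathbb Z)\|e_i\|\ge1$. Hence some $\pi_i$ takes no integer value on the open ball of radius $\varepsilon:=1/(d\gamma_d)$ about $x$.

Put $\Gamma:=(g_1\cdots g_m)^{1/(2m)}$. We show that, for some $\tau=\tau(d,m)>0$ and all $M>0$,
$$g_0\le M\Gamma\text{ on }K^t\quad\Longrightarrow\quad g_0\le(1-\tau)M\Gamma\text{ on }K^{t+1}.\tag{4.1}$$
Let $x\in K^t$ satisfy $g_0(x)>(1-\tau)M\Gamma(x)$. Put $r_i(y):=g_i(y)/g_i(x)$, and define a Euclidean norm by
$$\|y-x\|^2:=\sum_{i=0}^m(r_i(y)-1)^2 .$$
An integer point $y$ with $\|y-x\|<1$ would have $g_i(y)\ge1$ for all $i\ge0$, contrary to the hypothesis. So $x$ has distance at least one from $\mathbb Z^d$.

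Let $\bar r:=\frac12+\frac1{2m}\sum_{i=1}^mr_i$, and let $Y:=\{y\in K^t\mid r_0(y)\ge\bar r(y)\}$. On $Y$ we have
$$(1-\tau)\bar r\le(1-\tau)r_0\le(r_1\cdots r_m)^{1/(2m)} .$$
This is near equality in the weighted inequality of arithmetic and geometric means for $1,r_1,\dots,r_m$. The vector $(1,r_1,\dots,r_m)/\bar r$ lies in a compact simplex, on which the weighted geometric mean attains its maximum 1 only at $(1,\dots,1)$. So $r_0,\dots,r_m$ tend to 1 uniformly as $\tau\to0$. Fix $\tau$ so small that $\|y-x\|<\varepsilon$ on $Y$.

Then $Y$ lies in a strip $0<\pi<1$ with $\pi$ integral. Splitting on $\pi$ leaves only points with $r_0<\bar r$, so it removes $x$. This proves (4.1).

On $K$ we have $1\le\Gamma\le\sqrt H$. Starting with $M=H$, we reach $g_0<1$ after $O_{d,m}(\log H)$ rounds. Splitting on $g_0$ finishes the proof. ■

**Theorem 4.3.** For $k$ weights and arbitrary integer bounds with $U\ge2$, the split rank of $Q$ is $O_k(\log U)$.

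**Proof.** Apply Lemma 4.1 to $w=F-a^Ts$. By (O2), $\tilde w(s(x))\ge0$ holds after $2(k+1)$ rounds. Take a facet with $p<2^k$ blocks as in Lemma 3.1. In the space of block sums, its hyperplane passes through $p$ affinely independent integer points of $[0,U]^p$. So it can be written with integer coefficients of absolute value $U^{O_k(1)}$.

The bounds on the block sums and the inequality $\tilde w\ge0$ define a polytope in $\mathbb R^p$ with $2p+1$ inequalities. Its integer points are exactly the block sums of feasible integer points. Lemma 4.2 and (O2) give the claim. ■

For the lower bound we use the shrinking pyramid of [6], in the general form found in [1, 5]. Its base will be a tetrahedron of lattice width two with five lattice points, which occurs in the classification [4]. The task is to place such a pyramid, with great height, inside a knapsack relaxation with three weights.

For $y=(A,B,C)$ define
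$$g_1:=9A-2B,\qquad g_2:=B,\qquad g_3:=27C-2g_1,\qquad\ell:=-3A+B+6C .$$
The forms $g_1,g_2,g_3$ are linearly independent, and
$$g_1+3g_2+2g_3=9\ell.\tag{4.2}$$
Put $v_0:=0$, $v_1:=(3,0,2)$, $v_2:=(2,9,0)$, $v_3:=(1,0,1)$, and let $\bar v$ be the mean of these four points. All $g_i$ are nonnegative at them, and $\ell(v_1)=\ell(v_2)=\ell(v_3)=3$.

**Lemma 4.4.**

(a) The origin is the only integer point with $g_1,g_2,g_3\ge0$ and $\ell\le2$.

(b) For an integer $m$, let $K(H)\subseteq\mathbb R^4$ be the convex hull of $(v_0,m),\dots,(v_3,m)$ and $(\bar v,m-H)$. If $H\ge5$, then $K(H/5)\subseteq K(H)^1$.

**Proof.** (a) By (4.2), $0\le 27C=2g_1+g_3\le36$, so $C\in\{0,1\}$. Note that $g_1+2g_2=9A$. If $C=0$, then $g_1=g_3=0$ and $g_2\le6$, which forces $g_2=0$. If $C=1$, then $g_1\le13$, and (4.2) gives $g_1\ge12+g_2$. So $g_1+2g_2\in\{12,13,15\}$, which is not a multiple of 9.

(b) The base vertices are integer, so we need only consider $o:=(\bar v,m-H/5)$. Let $\pi$ be integral with $0<\pi(o)<1$. If $\pi$ depends on the last coordinate, then $(\bar v,m)$ and $(\bar v,m-H)$ lie outside the strip $0<\pi<1$, and $o$ lies between them.

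Otherwise we claim that $\pi(v_i)\notin\{0,1\}$ for some $i$. Suppose not. The point $(v_1+v_2+v_3)/3=(2,3,1)$ is integer, so $\pi(v_1)=\pi(v_2)=\pi(v_3)$. As $v_1,v_2,v_3$ are independent and $\ell$ is primitive, $\pi=\pi(0)+j\ell$ with $j\in\mathbb Z$. Then $|3j|\le1$, so $\pi$ is constant, a contradiction.

For this $i$, the midpoint $o'$ of $(v_i,m)$ and $(\bar v,m-H)$ lies outside the strip. Finally, $o=\frac25o'+\frac15\sum_{j\ne i}(v_j,m)$. ■

**Theorem 4.5.** $\rho_3(n)\ge\frac13\log_5n-O(1)$.

**Proof.** Let $L$ be a large integer and $m:=\lceil L^{2/3}\rceil$. The substitution
$$t_1=Lg_1+C,\qquad t_2=Lg_2+A,\qquad t_3=-B-t_1-t_2$$
is unimodular, since $B$, $A$ and $C$ can be recovered in this order. It gives $g_3=-(a_1t_1+a_2t_2+a_3t_3)$, where
$$a_3:=(27L+2)(9L+2),\qquad a_1:=a_3-27,\qquad a_2:=a_3+9(27L+2).$$
Take four sets $J_1,\dots,J_4$ of $30L$ items each, with weights $a_1,a_2,a_3,a_3$. Put
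$$t_1:=x(J_1)-m,\qquad t_2:=x(J_2)-m,\qquad t_3:=x(J_3)+x(J_4)-33L,$$
and $F:=m(a_1+a_2)+33La_3$. The knapsack row then reads $g_3\ge0$. With $z:=x(J_4)+L\ell-3L$, the functions $(A,B,C,z)$ are unimodular coordinates for the block sums.

We claim that $z\ge0$ is valid for $P$. This is clear at a feasible 0/1 point with $\ell\ge3$. So let $\ell\le2$, and put $\epsilon:=(m+\|y\|_\infty)/L$. From $t_1,t_2\ge-m$ and $g_3\ge0$ we get $g_i\ge-\epsilon$ for all $i$. By (4.2), also $g_i\le18+4\epsilon$. Hence $\|y\|_\infty\le\gamma(1+\epsilon)$ for an absolute constant $\gamma$. For large $L$ this implies $\epsilon<1$, so the integers $g_i$ are nonnegative. By Lemma 4.4(a), $y=0$. Then $t_3=0$, so $x(J_4)\ge3L$ and $z\ge0$.

The vertices of $K(3L/4)$ have the following block sums.

| vertex over | $x(J_1)-m$ | $x(J_2)-m$ | $x(J_3)+m$ | $x(J_4)-m$ |
|---|---|---|---|---|
| $v_0$ | $0$ | $0$ | $30L$ | $3L$ |
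| $v_1$ | $27L+2$ | $3$ | $6L-5$ | $0$ |
| $v_2$ | $0$ | $9L+2$ | $24L-11$ | $0$ |
| $v_3$ | $9L+1$ | $1$ | $24L-2$ | $0$ |
| $\bar v$ | $(36L+3)/4$ | $(9L+6)/4$ | $(87L-18)/4$ | $0$ |

For large $L$ all block sums lie in $[m,30L-m]$, and $g_3\ge0$ at every vertex. Let $t$ be the largest integer with $5^{-t}\cdot3L/4>m$. Then $t=\frac13\log_5L-O(1)$, and $12t\cdot120L\le m^2$ for large $L$. By Lemmas 4.4(b) and 3.4, $Q^t$ contains a point with $z=m-5^{-t}\cdot3L/4<0$. So $\rho_3(120L)>t$, and monotonicity gives the theorem. ■

Theorems 3.3, 3.5, 4.3 and 4.5 together prove Theorem 1.1.

## 5 Extensions

The results count rounds in which all split cuts are added. They give no bound on the running time of a particular cutting plane algorithm. We have also made no attempt to optimize the additive constant in Theorem 3.3, which is large.

For $k\ge3$ the leading constant is open, and so is its growth with $k$. The proof of Theorem 4.3 works in dimension up to $2^k-1$. Is $\rho_k(n)$ bounded by a polynomial in $k$ times $\log n$?

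Weismantel [17] singled out the weights $1,\mu,\lambda$. Theorem 4.3 covers them, but all three weights in Theorem 4.5 are large. We do not know whether a class of unit items already forces logarithmic rank.

## Appendix

**Proof of Lemma 3.4.** We may assume that $K$ is nonempty. Put $M:=2\lceil2n/m\rceil\le6n/m$. Call $x\in[0,1]^n$ *$e$-regular* if, in each block, all coordinates apart from at most $e$ exceptional ones have a common value. We prove by induction on $t$:

*If $x$ is $e$-regular, $b(x)\in K^t$ and $e+tM\le m/2$, then $x\in X^t$.*

The lemma is the case $e=0$. The case $t=0$ is clear, so let $t\ge1$. By induction $x\in X^{t-1}$. Let $\pi$ be integral with $0<\pi(x)<1$, and let $\pi_j$ be its coefficient of $x_j$. The common value of $x$ in each block lies in $[m/(2n),\,1-m/(2n)]$.

Suppose first that some block contains $M/2$ disjoint pairs $(i,j)$ of nonexceptional indices with $\pi_i>\pi_j$. Let $d$ have entry $1$ at each such $i$, entry $-1$ at each such $j$, and $0$ elsewhere. The points $x\pm\frac m{2n}d$ are $(e+M)$-regular and have the same block sums as $x$. By induction they lie in $X^{t-1}$. Their values of $\pi$ differ from $\pi(x)$ by at least $\frac M2\cdot\frac m{2n}\ge1$. So both lie outside the strip $0<\pi<1$, and $x$ survives the split.

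Otherwise choose a maximal family of such pairs in each block, and declare its members exceptional too. Let $E$ be the set of all exceptional indices. It has at most $e+M\le m/2$ elements in each block, and $\pi_j$ has a constant value $\gamma_i$ on $J_i\setminus E$.

For $y\in[0,1]^E$ and $\xi\in K$, let $x(y,\xi)$ be the point that equals $y$ on $E$, is constant on each $J_i\setminus E$, and has block sums $\xi$. It lies in $[0,1]^n$, is $(e+M)$-regular, and depends affinely on $(y,\xi)$. So $x$ is a convex combination of points $x(y,b(x))$ with $y\in\{0,1\}^E$.

For each such $y$, the function $\xi\mapsto\pi(x(y,\xi))$ equals $\gamma^T\xi$ plus an integer. Since $b(x)\in K^t$, the point $b(x)$ is a convex combination of points $\xi\in K^{t-1}$ at which this function is at most 0 or at least 1. By induction the corresponding points $x(y,\xi)$ lie in $X^{t-1}$. Again $x$ survives the split. ■

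**Proof of Lemma 4.1.** We use induction on the number $j\le k+1$ of nonzero coefficients of $w$, counting the constant term, and show that $2j$ rounds suffice. For $j=0$ take $\tilde w=0$.

For $j\ge1$, scale $w$ by a positive factor so that its largest coefficient in absolute value is $\pm1$. Put $L:=2(U+1)$. By Dirichlet's theorem on simultaneous approximation, there are a positive integer $q\le L^{k+1}$ and an integral affine function $w_1$ such that all coefficients of $w':=qw-w_1$ are at most $1/L$ in absolute value. Then $|w'|\le1/2$ on $S$. Integer coefficients of $w$ give zero coefficients of $w'$, so $w'$ has fewer than $j$ nonzero coefficients.

Take $\tilde w'$ from the induction hypothesis, and put
$$M:=1+\max_S|\tilde w'|,\qquad\tilde w:=Mw_1+\tilde w' .$$
The coefficients of $\tilde w$ are $U^{O_k(1)}$. At an integer point of $S$ with $w_1\ne0$, both $w$ and $\tilde w$ have the sign of $w_1$. At one with $w_1=0$, both have the sign of $w'$.

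Now let $w\ge0$ on $K$. Then $w_1\ge-1/2$ on $K$, so $w_1\ge0$ on $K^1$. On the face $K^1\cap\{w_1=0\}$ we have $w'\ge0$. By induction and (O3), $\tilde w\ge0$ on $K^{2j-1}\cap\{w_1\le0\}$. By the choice of $M$, it also holds where $w_1\ge1$. Splitting on $w_1$ completes the proof. ■
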